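# Exact Minimax Rates for Trust-Region Proximal Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region Proximal Point Method (TRPPM) of Li, Gruntkowska and Richtárik (2026) reduces the objective gap of a convex function by the factor $(1+t/R)^{-K}$ in $K$ steps of radius $t$, where $R$ bounds the initial distance to a minimizer. We study the best factor that any deterministic method can guarantee from $K$ such steps when the optimal value is known. For $R^2/(4t^2)\le K\le R^2/t^2$, we prove that it equals $(1-t\sqrt K/R)^K$ exactly, and we give a method attaining it. This formula fails for short runs. When $1\ll K\ll R^2/t^2$, the best factor is $\exp\big(-(\tfrac{2}{3\sqrt3}+o(1))K^{3/2}t/R\big)$. Up to an absolute prefactor, this second rate is attained, with its sharp constant, by a method that knows neither $R$, nor $K$, nor the optimal value.

## 1 Introduction

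Many algorithms for the problem
$$\min_{x\in\mathbb R^d} f(x)$$
proceed by solving a sequence of local subproblems. When these dominate the cost, one wants to know how much accuracy a given number of them can buy. We study this question for proper, closed and convex $f$ and the following subproblem.

**Definition 1.1.** The *trust-region proximal step* with center $y$, radius $r\ge0$ and regularization $\lambda\ge0$ is
$$\mathcal T_{r,\lambda}(y)\in\operatorname*{arg\,min}_{\|z-y\|\le r}\Big\{f(z)+\frac\lambda2\|z-y\|^2\Big\}.$$
If $\operatorname{dist}(y,\operatorname{dom}f)<r$, we select the minimizer nearest to $y$. Otherwise we select the point of the ball nearest to $\operatorname{dom}f$. The step is *active* if its length is $r$.

The second selection rule is never used when $f$ is real-valued and $r>0$.

Write $\Delta_k=f(x_k)-f_{\inf}$, and let $d_0$ be the distance from $x_0$ to the solution set. Li et al. (2026, Theorem 4.4) analyze the iteration
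$$x_{k+1}=\mathcal T_{t,\lambda_k}(x_k).\tag{TRPPM}$$
They take $\lambda_k$ below an implicit threshold that makes each step active, and prove that
$$\Delta_K\le(1+t/d_0)^{-K}\Delta_0\tag{1}$$
while $x_K$ is farther than $t$ from the solution set. No analysis of this iteration can remove its linear dependence on $d_0/t$.

**Example 1.2.** For $f(x)=|x|$, each TRPPM step reduces the gap by at most $t$. Halving the gap therefore takes at least $d_0/(2t)$ steps.

Faster rates become possible when the center is moved away from the current iterate (Carmon et al., 2020). We ask what the best possible replacement for (1) is, constants included. For a bound $R\ge d_0$, the answer is expressed through
$$\alpha:=\frac{t\sqrt K}{R},\qquad \kappa:=\frac{2}{3\sqrt3}\approx0.385 .$$
Only $\alpha<1$ is of interest, because TRPPM with $\lambda_k=0$ reaches a minimizer within $\lceil d_0^2/t^2\rceil$ steps (Gruntkowska et al., 2025).

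## 2 Contributions

- **The exact minimax rate.** For $1/2\le\alpha<1$, a method with clipped momentum guarantees $\Delta_K\le(1-\alpha)^K\Delta_0$, and no deterministic method guarantees a smaller factor. This covers the last three quarters of the range $K<R^2/t^2$.

- **A second regime and its sharp constant.** As $K\to\infty$ and $\alpha\to0$, the optimal exponent is $\kappa\alpha K$. It is smaller than the exponent $\alpha K$ suggested by the exact formula. The lower bound uses steep constraints placed in response to the queries.

- **The sharp constant without tuning.** An anytime method attains the constant $\kappa$ from $x_0$ and $t$ alone. It makes one step per iteration and computes $\lambda_k$ from observed quantities. Its guarantee excludes no neighborhood of the solution set.

Section 3 reviews related work, Section 4 states the results, and Section 5 concludes. Notation, auxiliary lemmas and proofs are in Appendices A–C.

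**Table 1.** Guarantees after $K$ steps. Here $c>0$ is an absolute constant and $C_f$ depends on the instance.

| Method | Bound on $\Delta_K/\Delta_0$ | Optimality proved here |
|---|---|---|
| Li et al. (2026) | $(1+t/R)^{-K}$ | |
| Richtárik and Li (2026) | $\big(\frac{1-\alpha^2}{1+\alpha^2}\big)^K$ | |
| Carmon et al. (2022) | $C_f\exp(-cK(t/R)^{2/3})$ | |
| Theorem 4.4 | $(1-\alpha)^K$ for $\alpha\ge1/2$ | exact |
| Theorem 4.6 | $\exp(-\kappa\alpha K)$ | sharp constant |
| Theorem 4.7 (no tuning) | $\exp(4-(\kappa-o(1))\alpha K)$ | sharp constant |

## 3 Perspectives on trust-region proximal steps

**Broximal methods.** TRPPM with $\lambda_k=0$ is the Broximal Point Method (BPM) of Gruntkowska et al. (2025), which also appears in Carmon et al. (2020). Active TRPPM steps coincide with BPM steps (Li et al., 2026). Richtárik and Li (2026, Theorem 3.4) sharpen (1) by charging slow objective decrease to a budget of squared distance, eliminating the trust-region multiplier through function values. Section 4.1 builds on this accounting.

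**Acceleration.** Carmon et al. (2020) accelerate ball steps through the framework of Monteiro and Svaiter (2013). They show that $(R/t)^{2/3}$ steps are optimal up to logarithmic factors. Carmon et al. (2021) work with the regularized subproblem of Definition 1.1, and Carmon et al. (2022) remove the line search. Sections 4.2 and 4.3 use the three-sequence coupling of Güler (1992). Our handling of active steps in Section 4.3 is a form of the momentum damping of Carmon et al. (2022).

**Projections.** Converting a known optimal value into a halfspace that contains the solutions goes back to Polyak (1969). Summarizing past cuts by projecting onto two halfspaces is an idea of Haugazeau (1968), applied to proximal methods by Solodov and Svaiter (2000).

**Exact complexity.** Exact minimax values are known for smooth convex minimization (Kim and Fessler, 2016; Drori, 2017) and for proximal steps with prescribed step sizes (Jang et al., 2023). In a trust-region step, the effective step size is determined by the function after the center has been chosen, so those results do not apply. Our lower bounds use the resisting-oracle technique of Nemirovski and Yudin (1983). The first is a geometrically weighted variant of their maximum of coordinates.

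## 4 Minimax Theory of TRPPM

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex and attains its infimum. The point $x_0\in\operatorname{dom}f$ is not a minimizer.

**Definition 4.2.** A *$K$-step method* receives $x_0$, $R$, $f(x_0)$ and $f_{\inf}$. It makes $K$ deterministic, adaptive queries $(y,r,\lambda)$ with $0\le r\le t$ and $\lambda\ge0$. Each query returns $p=\mathcal T_{r,\lambda}(y)$, $f(p)$ and $\partial f(p)$. The method then outputs an arbitrary point $\hat x$. The *minimax factor* is
$$\mathcal E_K:=\inf_{\text{methods}}\ \sup\ \frac{f(\hat x)-f_{\inf}}{f(x_0)-f_{\inf}},$$
where the supremum runs over all dimensions and all instances satisfying Assumption 4.1 with $d_0\le R$.

Our main result is the following.

**Theorem 4.3.** *Let $K\ge1$ and $\alpha=t\sqrt K/R<1$. Then*
$$(1-\alpha)^K\ \le\ \mathcal E_K\ \le\ e^{-\kappa\alpha K}.$$
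*Each bound is sharp at one end of the range:*

1. *If $\alpha\ge1/2$, then $\mathcal E_K=(1-\alpha)^K$.*
2. *Along every sequence of parameters with $K\to\infty$ and $\alpha\to0$,*
$$\frac{\log(1/\mathcal E_K)}{\alpha K}\longrightarrow\kappa=\frac{2}{3\sqrt3}.$$

We present the methods first and the lower bounds afterwards. None of the methods uses subgradients or multipliers.

### 4.1 Clipping the momentum

Fix $\theta\in[1/2,1)$ and set $z_0=x_0$. Until a minimizer is found, iterate
$$
\begin{aligned}
y_k&=x_k+\frac{t\,(z_k-x_k)}{\max\{t/\theta,\ \|z_k-x_k\|\}},\\
x_{k+1}&=\mathcal T_{t,\lambda_k}(y_k),\\
z_{k+1}&=\operatorname{Proj}_{H_k\cap H_k'}(x_{k+1}).
\end{aligned}\tag{2}
$$
Here $\varrho_k=\Delta_k/(\Delta_k-\Delta_{k+1})$ and
$$
\begin{aligned}
H_k&=\{w:\langle z_k-x_k,\ w-z_k\rangle\ge0\},\\
H_k'&=\{w:\langle x_{k+1}-y_k,\ w-x_k-\varrho_k(x_{k+1}-x_k)\rangle\ge0\}.
\end{aligned}
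$$
Clipping keeps $x_k$ in the next trust region. The proof shows that the gaps decrease strictly and that both halfspaces contain the minimizers.

**Theorem 4.4.** *Let Assumption 4.1 hold, and suppose that each step of (2) is active or has $\lambda_k=0$. Unless a minimizer is found within $K$ steps,*
$$\Delta_K\le\Big(1-\frac{3\theta}{2}+\frac{\theta^3d_0^2}{2Kt^2}\Big)^K\Delta_0 .$$
*In particular, if $d_0\le R$ and $\theta=\alpha\in[1/2,1)$, then $\Delta_K\le(1-\alpha)^K\Delta_0$.*

**Remark 4.5 (Comparison with TRPPM).** The requirement on $\lambda_k$ is the one behind (1). At $\alpha=1/2$ and $d_0=R$, the factor in (1) is at least $e^{-\sqrt K/2}$, and the factor of Richtárik and Li (2026) is $(3/5)^K$. The minimax factor is $2^{-K}$.

### 4.2 Fixing $\theta_k\equiv\theta$

For small $\alpha$ we allow the center to move far from $x_k$. Starting from $z_0=x_0$, consider
$$
\begin{aligned}
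y_k&=(1-\theta_k)x_k+\theta_kz_k, & p_k&=\mathcal T_{t,\lambda_k}(y_k),\\
\tilde z_k&=z_k+(p_k-y_k)/\theta_k, & x_{k+1}&\in\operatorname*{arg\,min}_{x\in\{x_k,p_k\}}f(x).
\end{aligned}\tag{3}
$$

**Theorem 4.6.** *Let Assumption 4.1 hold and let $\theta_k\equiv\theta\in(0,1)$. Set $z_{k+1}=z_k$ if $\Delta_{k+1}\le(1-\theta)\Delta_k$, and $z_{k+1}=\tilde z_k$ otherwise. Suppose that each step is active or has $\lambda_k\le2\theta\Delta_k/t^2$. Then*
$$\Delta_K\le\exp\big(-\theta K+\theta^3d_0^2/t^2\big)\,\Delta_0 .$$
*If $d_0\le R$ and $\theta=\alpha/\sqrt3$, the factor is at most $e^{-\kappa\alpha K}$.*

### 4.3 Adapting $\theta_k$

We now dispense with $R$, $K$ and $f_{\inf}$. Run (3) with $z_{k+1}=\tilde z_k$ at every step. Take $\theta_0=1$, $\lambda_0=0$ and $Q_1=S_1=1$. For $k\ge1$, let $u_k\ge1$ solve $e^{2(u-1)}/u=Q_k/S_k$, and put
$$\beta_k=\Big(\frac{u_k}{S_k}\Big)^{1/3},\qquad\theta_k=1-e^{-\beta_k},\qquad\lambda_k=\frac{2(1-\theta_k)\,(f(x_0)-f(x_k))}{\theta_k^2\,Q_k\,t^2}.$$
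Update the two scalars as follows:

- after an inactive step, $S_{k+1}=S_k$ and $Q_{k+1}=e^{\beta_k}Q_k$;
- after an active step, $S_{k+1}=S_k+\beta_k^{-2}$ and $Q_{k+1}=\max\{Q_k,S_{k+1}\}$.

The root $u_k$ exists and is unique, since $Q_k\ge S_k$ and $e^{2(u-1)}/u$ increases from $1$ to $\infty$ on $[1,\infty)$.

**Theorem 4.7.** *Under Assumption 4.1, this method satisfies, for every $K\ge1$,*
$$\Delta_K\le\exp\big(-\max\{\omega_K-4,\ \omega_K/8\}\big)\,\Delta_0,$$
*where*
$$\omega_K=\frac{\kappa t}{d_0}\,\max\Big\{\frac{2K}{3},\ K-8\log K\Big\}^{3/2}.$$

Thus, in the regime of Theorem 4.3(2) with $\alpha K\to\infty$, knowing $R$, $K$ and $f_{\inf}$ brings no gain at leading order.

### 4.4 Lower bounds

Both lower bounds use real-valued polyhedral functions.

**Theorem 4.8.** *If $\alpha<1$, then $\mathcal E_K\ge(1-\alpha)^K$.*

For small $\alpha$ an adversary can do better. It lets cautious queries pass without spending any distance. It blocks ambitious queries with a steep wall, so that they gain nothing in objective value.

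**Theorem 4.9.** *For an integer $m\ge2$, let*
$$B=\Big\lceil\frac{K+1}{m^3-m}\Big\rceil,\qquad\kappa_m=\kappa\Big(1-\frac1m\Big)^{-5/2}+\frac2m,\qquad q=1-\kappa_m\,m^{9/2}\,\frac{t\sqrt B}{R}.$$
*If $q>0$, then $\mathcal E_K\ge q^B$.*

## 5 Conclusion

We determined the minimax factor for trust-region proximal steps exactly when $\alpha\ge1/2$, and found the sharp constant in its exponent when $K\to\infty$ and $\alpha\to0$. The two answers show that the formula $(1-\alpha)^K$ stops being exact somewhere below $\alpha=1/2$. We have not located this transition. The results assume exact subproblem solutions, and the lower bounds concern deterministic methods in a dimension that grows with $K$.

## References

- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.
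- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford (2022). Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371.
- Y. Drori (2017). The exact information-based complexity of smooth convex minimization. *J. Complexity* 39.
- K. Gruntkowska, H. Li, A. Rane, P. Richtárik (2025). The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002.
- O. Güler (1992). New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2.
- Y. Haugazeau (1968). *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thesis, Université de Paris.
- U. Jang, S. Das Gupta, E. K. Ryu (2023). Computer-assisted design of accelerated composite optimization methods: OptISTA. Preprint.
- D. Kim, J. A. Fessler (2016). Optimized first-order methods for smooth convex minimization. *Math. Program.* 159.
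- H. Li, K. Gruntkowska, P. Richtárik (2026). Stabilized proximal point method via trust region control. arXiv:2604.02943.
- R. D. C. Monteiro, B. F. Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- B. T. Polyak (1969). Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9.
- P. Richtárik, H. Li (2026). A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147.
- R. T. Rockafellar (1970). *Convex Analysis.* Princeton University Press.
- M. V. Solodov, B. F. Svaiter (2000). Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* 87.

## A Notation

Norms are Euclidean and logarithms are natural. We write $x_\star$ for the minimizer nearest to $x_0$, so that $d_0=\|x_0-x_\star\|$. Symbols introduced inside a proof are local to it.

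Our methods never increase $f(x_k)$. In proving the upper bounds, we may therefore assume that none of the first $K$ steps returns a minimizer.

## B Facts and Lemmas

**Fact B.1** (Rockafellar, 1970, Theorem 23.8). If the relative interiors of the domains of finitely many proper convex functions have a common point, then the subdifferential of their sum is the sum of their subdifferentials.

The first lemma extends the optimality condition of Li et al. (2026) to arbitrary centers.

**Lemma B.2.** *Suppose that $p=\mathcal T_{t,\lambda}(y)$ does not minimize $f$. There is $\gamma\ge0$ with $\lambda\gamma\le1$ such that, with the convention $0\cdot\infty=0$,*
$$\gamma\,(f(p)-f(w))\le\langle p-y,\ w-p\rangle\qquad\text{for all }w\in\operatorname{dom}f.\tag{4}$$
*If the step is inactive, then $\lambda\gamma=1$. If $\operatorname{dist}(y,\operatorname{dom}f)<t$, then $\gamma>0$.*

*Proof.* Suppose $\operatorname{dist}(y,\operatorname{dom}f)<t$. The open ball then meets the relative interior of $\operatorname{dom}f$. Fact B.1 gives $(\lambda+c)(y-p)\in\partial f(p)$ for some $c\ge0$, with $c=0$ if the step is inactive. Since $p$ is not a minimizer, $\lambda+c>0$. Take $\gamma=1/(\lambda+c)$.

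Otherwise, let $\pi$ be the projection of $y$ onto the closure of $\operatorname{dom}f$. Then $p$ is the point of the segment $[y,\pi]$ at distance $t$ from $y$, so the step is active. Both $\langle p-y,w-\pi\rangle$ and $\langle p-y,\pi-p\rangle$ are nonnegative. Take $\gamma=0$. ∎

In particular, a step with $\lambda=0$ that does not return a minimizer is active.

**Lemma B.3.** *Consider a step of (3), with $\gamma$ from Lemma B.2. For all $w\in\operatorname{dom}f$,*
$$\frac{2\gamma}{\theta_k^2}\big[f(x_{k+1})-(1-\theta_k)f(x_k)-\theta_kf(w)\big]\le\|z_k-w\|^2-\|\tilde z_k-w\|^2-\frac{\|p_k-y_k\|^2}{\theta_k^2}.\tag{5}$$

*Proof.* Apply (4) at the point $(1-\theta_k)x_k+\theta_kw$. Bound the left side below using convexity and $f(x_{k+1})\le f(p_k)$. Since $p_k=(1-\theta_k)x_k+\theta_k\tilde z_k$, the right side equals
$$\theta_k^2\langle\tilde z_k-z_k,\ w-\tilde z_k\rangle=\frac{\theta_k^2}{2}\big(\|z_k-w\|^2-\|\tilde z_k-w\|^2-\|\tilde z_k-z_k\|^2\big).\qquad∎$$

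**Lemma B.4.** *Let a query to a real-valued convex function $g$ return the point $p$. Let $f$ be the maximum of $g$ and finitely many affine functions, each strictly smaller than $g$ at $p$. Then the same query to $f$ has the same answer.*

*Proof.* We have $f\ge g$ everywhere and $f=g$ near $p$. So the subproblem keeps its optimal value, and its solution set can only shrink while retaining $p$. Hence $p$ is still the solution nearest to the center. The value and subdifferential at $p$ are unchanged. ∎

## C Proofs of Theorems

### C.1 Proof of Theorem 4.3

The two inequalities are Theorems 4.8 and 4.6. Part 1 then follows from Theorem 4.4.

For part 2, fix $m$ in Theorem 4.9. As $K\to\infty$ and $\alpha\to0$, we have $B\sim K/(m^3-m)$ and $q\to1$. Therefore
$$\log(1/\mathcal E_K)\le B\log(1/q)\sim\kappa_m(m^3B)^{3/2}\,\frac tR\sim\kappa_m(1-m^{-2})^{-3/2}\,\alpha K .$$
Letting $m\to\infty$ shows that the upper limit of $\log(1/\mathcal E_K)/(\alpha K)$ is at most $\kappa$. By Theorem 4.6, this ratio is always at least $\kappa$. ∎

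### C.2 Proof of Theorem 4.4

Rescale so that $t=1$. Put $s=1/\theta\in(1,2]$, $b_k=\|z_k-x_k\|$, and
$$\Psi_k=\|x_k-x_\star\|^2-b_k^2+\tfrac12\big(\max\{b_k,s\}^2-s^2\big).$$
We show by induction that $x_\star\in H_k$, which is trivial for $k=0$, and that
$$\Psi_k-\Psi_{k+1}\ge3s^2-2s^3/\varrho_k.\tag{6}$$

Fix $k$ and write $x=x_k$, $y=y_k$, $p=x_{k+1}$, $\varrho=\varrho_k$, $b=b_k$ and $b_+=b_{k+1}$. Let $n=(z_k-x)/b$, with $n=0$ if $b=0$. Set
$$\bar b=\max\{b,s\},\qquad h=b/\bar b\le1,\qquad b'=b-h=h(\bar b-1).$$
Then $y=x+hn$, and the induction hypothesis gives $\langle n,x_\star-x\rangle\ge b$.

**Step 1: the new cut.** The segment from $x$ to $x_\star$ enters the open unit ball around $y$. This is clear if $h<1$. If $h=1$, it follows from $\langle n,x_\star-x\rangle>0$. So the open ball contains a point with value below $f(x)$.

By Lemma B.2 and the hypothesis on $\lambda_k$, we have $\gamma>0$, and $v=p-y$ is a unit vector. Applying (4) at the point just found gives $f(p)<f(x)$, so $1<\varrho<\infty$. Define
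$$c=\langle n,v\rangle,\qquad\ell=\langle v,p-x\rangle=1+hc,\qquad a=(\varrho-1)\ell .$$
We have $\ell\in(0,2]$, since $\ell=0$ would force $p=x$.

Inequality (4) at $x$ gives $\gamma(\Delta_k-\Delta_{k+1})\ge\ell$. At $x_\star$ it then gives
$$\langle v,x_\star-p\rangle\ge\gamma\Delta_{k+1}\ge a .$$
Thus $x_\star\in H_k\cap H_k'$. So $z_{k+1}$ is well defined, and the projection inequality gives $x_\star\in H_{k+1}$. Moreover,
$$\|y-x_\star\|^2\le\|x-x_\star\|^2-b^2+b'^2,\qquad\|p-x_\star\|^2\le\|y-x_\star\|^2-1-2a .$$
With $C:=1+2a+b_+^2-b'^2$, it follows that $\Psi_k-\Psi_{k+1}\ge\min\{I_1,I_2\}$, where
$$I_1=C+\tfrac12(\bar b^2-s^2),\qquad I_2=C+\tfrac12(\bar b^2-b_+^2)\ge\tfrac12C+a+\bar b .\tag{7}$$
The last inequality uses the definition of $C$ and $0\le b'\le\bar b-1$.

To bound $C$, let $g=z_{k+1}-p$. Then $\|g\|=b_+$, and $z_{k+1}\in H_k\cap H_k'$ gives
$$\langle v,g\rangle\ge a,\qquad\langle n,g\rangle\ge b'-c.\tag{8}$$

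**Step 2: the case $c\le0$.** Let $g_\perp$ be the component of $g$ orthogonal to $v$. By (8),
$$\sqrt{1-c^2}\,\|g_\perp\|\ge b'-c(1+a)\ge0 .$$
In particular $c>-1$. Since $b_+^2\ge a^2+\|g_\perp\|^2$,
$$C\ge(1+a)^2-b'^2+\frac{(b'-c(1+a))^2}{1-c^2}=\frac{(1+a-b'c)^2}{1-c^2}.$$
Here $\ell\le1$, so
$$1+a-b'c=\varrho\ell+\bar b(1-\ell)\ge\varrho\ell+s(1-\ell)>0 .$$
Also $1-c^2\le1-h^2c^2=\ell(2-\ell)\le1$. The identity
$$(\varrho\ell+s(1-\ell))^2=\ell(2-\ell)(2s\varrho-s^2)+(s-\varrho\ell)^2$$
now yields
$$C\ge2s\varrho-s^2+(s-\varrho\ell)^2.\tag{9}$$

**Step 3: the case $c>0$.** We claim that
$$C\ge2s\varrho-\min\big\{\tfrac12(s^2+\bar b^2),\ s^2+2(\bar b-s)\big\}.\tag{10}$$
For $\xi\ge1$ and $\omega\le\bar b-1$, put $\zeta=h(\bar b-1-\omega)\ge0$ and $e=\zeta n+(\xi-1)v$. From $b_+^2\ge2\langle e,g\rangle-\|e\|^2$ and (8),
$$C\ge2\xi(1+a)-\xi^2-(b'-\zeta)^2-2\xi\zeta c .$$
Since $b'-\zeta=h\omega$ and $hc=\ell-1$, this implies
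$$C\ge2\xi(1+a)-\xi^2-\omega^2-2\xi(\ell-1)(\bar b-1-\omega).\tag{11}$$

If $\ell\le s$, take $\xi=s/\ell$ and $\omega=s-\xi=\xi(\ell-1)$. Then $\omega\le\min\{s-1,s/2\}$, and (11) becomes
$$C\ge2s\varrho-s^2-2\omega(\bar b-s)\ge2s\varrho-s\bar b .$$
This implies (10), because $s\le2$ and $\bar b\ge s$.

If $\ell>s$, take $\xi=1$ and $\omega=u-1$ with $u\le\bar b$. Using $a\ge s(\varrho-1)$ and $\ell-1\le1$ in (11) gives
$$C\ge2s\varrho-u^2-2(s+\bar b-2u).$$
The choices $u=(s+\bar b)/2$ and $u=s$ prove (10).

**Step 4: proof of (6).** In both cases, (7), (9) and (10) give
$$I_1\ge2s\varrho-s^2\ge3s^2-2s^3/\varrho,\qquad I_2\ge s\varrho+(s-s^2/2)+E,$$
where $E=a+\frac12(s-\varrho\ell)^2$ if $c\le0$, and $E=a$ if $c>0$. It remains to treat $I_2$.

If $\varrho\le s$, then $(\varrho-s)(\varrho-2s)\ge0$, which reads $s\varrho\ge3s^2-2s^3/\varrho$. The other two terms in the bound on $I_2$ are nonnegative.

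If $\varrho>s$, put $q=1-1/s\le1/2$, so that $a\ge q\varrho\ell$. For $c>0$ this gives $E\ge qs=s-1$. For $c\le0$, minimizing over the value of $\varrho\ell$ gives $E\ge qs-q^2/2\ge s-9/8$. Since $s\varrho+2s^3/\varrho\ge2\sqrt2\,s^2$,
$$I_2+\frac{2s^3}{\varrho}-3s^2\ \ge\ 2s-\frac98-\Big(\frac72-2\sqrt2\Big)s^2\ \ge\ 2s-\frac98-\frac7{10}s^2 .$$
The last expression is concave and is positive at $s=1$ and $s=2$. This proves (6).

**Step 5: summation.** We have $\Psi_0=d_0^2$. Also $\Psi_K\ge0$, since $x_\star\in H_K$ implies $b_K\le\|x_K-x_\star\|$. Summing (6) and using $\Delta_{k+1}/\Delta_k=1-1/\varrho_k$ gives
$$\frac1K\sum_{k<K}\frac{\Delta_{k+1}}{\Delta_k}\le1-\frac{3}{2s}+\frac{d_0^2}{2Ks^3}.$$
The arithmetic–geometric mean inequality completes the proof. ∎

### C.3 Proof of Theorem 4.6

Let $D_k=\theta^3\|z_k-x_\star\|^2/t^2$. We show that $\log\Delta_k+D_k$ decreases by at least $\theta$ at each step. This is immediate when $\Delta_{k+1}\le(1-\theta)\Delta_k$.

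Otherwise $z_{k+1}=\tilde z_k$, and the bracket in (5) is positive at $w=x_\star$. If the step is active, (5) gives $D_k-D_{k+1}\ge\theta$, while $\Delta_{k+1}\le\Delta_k$. If it is inactive, then $\gamma=1/\lambda_k\ge t^2/(2\theta\Delta_k)$, and (5) gives
$$D_k-D_{k+1}\ge\frac{\Delta_{k+1}}{\Delta_k}-1+\theta\ge\log\frac{\Delta_{k+1}}{\Delta_k}+\theta .$$
Summing and using $D_K\ge0$ proves the first claim. For $\theta=\alpha/\sqrt3$ we have $\theta^3d_0^2/t^2\le\theta K/3$, which proves the second. ∎

### C.4 Proof of Theorem 4.7

Rescale so that $t=1$, and let $P_k=f(x_0)-f(x_k)$.

**Step 1: an invariant.** We show that for each $k\ge1$ there is $A_k\ge0$ with $A_kP_k\ge Q_k$ and
$$A_k(f(x_k)-f(w))+\|z_k-w\|^2+S_k\le\|x_0-w\|^2\qquad\text{for all }w\in\operatorname{dom}f.\tag{12}$$
Note that (12) at $w=x_0$ implies $A_kP_k\ge S_k$, and in particular $P_k>0$. The first step is active, so (5) proves the case $k=1$ with $A_1=2\gamma$.

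For the induction, put $G=2\gamma/\theta_k^2$. By Lemma B.2 and the choice of $\lambda_k$,
$$(1-\theta_k)G\le Q_k/P_k\le A_k,$$
and the first inequality is an equality for an inactive step. Add (5) to (12). The coefficient $A_k-(1-\theta_k)G$ of $f(x_k)$ is nonnegative, so we may replace $f(x_k)$ by $f(x_{k+1})$. Since $\theta_k\le\beta_k$, this gives (12) at $k+1$ with $A_{k+1}=A_k+\theta_kG$.

After an inactive step,
$$A_{k+1}P_{k+1}\ge Q_k+\frac{\theta_kQ_k}{1-\theta_k}=Q_{k+1}.$$
After an active step, $A_{k+1}P_{k+1}\ge\max\{Q_k,S_{k+1}\}=Q_{k+1}$.

**Step 2: growth of a potential.** Regard $u$ and $\beta$ as functions of $(Q,S)$ on $Q\ge S>0$, and set $V=3(1+u)/\beta$. The relations $\beta^3S=u$ and $\beta^3Q=e^{2(u-1)}$ give
$$3\,d\log\beta=\frac{du}{u}-d\log S=2\,du-d\log Q,\qquad d\log V=\frac{du}{1+u}-d\log\beta .$$
From these we obtain the following along three kinds of path.

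| Path | $dV$ | $d\log\beta/d\log V$ |
|---|---|---|
| $S$ fixed, $Q$ increasing | $\beta^{-1}\,d\log Q$ | $\frac{1+u}{2u-1}\le2$ |
| $Q$ fixed, $S$ increasing | $\beta^2\,dS$ | $-\frac{2(1+u)}{2u-1}\ge-4$ |
| $Q=S$ increasing | $2\beta^2\,dS$ | $-1$ |

An inactive step follows the first path. An active step follows the second path until $S$ reaches $Q$, and the third afterwards. So $V$ increases throughout. Let $\nu=V_{k+1}/V_k\ge1$.

In an inactive step, $\log Q$ grows by $\beta_k$ and $\beta\le\nu^2\beta_k$ along the path. In an active step, $S$ grows by $\beta_k^{-2}$ and $\beta\ge\nu^{-4}\beta_k$ along the path. In either case,
$$V_{k+1}-V_k\ge\nu^{-8}\ge1-8\log\nu .$$
Since $V_1=6$, summation gives $V_K+8\log(V_K/6)\ge K+5$. Hence $V_K\ge K-8\log K$. Also $V_K\ge2K/3$, because $8\log(V/6)\le8V/(6e)\le V/2$.

**Step 3: the gap.** Drop the index $K$ from $Q,S,u,V$, and put $T=\kappa V^{3/2}$. Then $T^2=4(1+u)^3S/u$, and $\omega:=T/d_0\ge\omega_K$.

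The function $\varphi(v)=\exp(4-T/\sqrt v)$ is convex on $(0,T^2/9]$. Consider the point
$$v_0=\frac{S(1+u)}{u}=\frac{T^2}{4(1+u)^2}\le\frac{T^2}{16}.$$
There $\varphi$ has value $S/(uQ)$ and slope $1/Q$, so its tangent is $v\mapsto(v-S)/Q$. Combining this with (12) and $A_KP_K\ge Q$ gives
$$f(x_K)-f(w)\le P_K\,\varphi(\|w-x_0\|^2)\tag{13}$$
for all $w\in\operatorname{dom}f$ with $0<\|w-x_0\|\le T/4$. (When the left side is negative, (13) is trivial.)

If $\omega\ge4$, take $w=x_\star$. Since $P_K=\Delta_0-\Delta_K$, we get $\Delta_K\le\Delta_0/(1+e^{\omega-4})$. The denominator is at least $e^{\omega-4}$, and also at least $2e^{(\omega-4)/2}\ge e^{\omega/8}$.

If $\omega<4$, take $w=x_0+\frac\omega4(x_\star-x_0)$. Convexity and (13) give $\frac\omega4\Delta_0\le f(x_0)-f(w)\le2P_K$. Hence $\Delta_K\le(1-\omega/8)\Delta_0$.

In both cases $\Delta_K\le\exp(-\max\{\omega-4,\omega/8\})\Delta_0$, and the claim follows from $\omega\ge\omega_K$. ∎

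### C.5 Proof of Theorem 4.8

In this proof and the next, we announce $x_0=0$, $f(x_0)=1$ and $f_{\inf}=0$. We start from the zero function, add affine pieces, and answer each query using the maximum of the pieces present. A unit vector is *fresh* if it is orthogonal to all previously chosen directions and all previously returned points. Such vectors exist, even under one further orthogonality condition, if the dimension is a sufficiently large multiple of the number of queries.

Fix $s\in(t,R/\sqrt K)$ and $q\in(0,1-t/s)$, and let $s'=\sqrt{R^2-Ks^2}$. At query $k=1,\dots,K$, choose a fresh $v_k$ orthogonal to the queried center, and add the piece
$$q^{k-1}\big(1-\langle v_k,x\rangle/s\big).$$
It exceeds $q^k$ on the whole queried ball. After the output $\hat x$, choose a fresh $v_{K+1}\perp\hat x$ and add $q^K(1-\langle v_{K+1},x\rangle/s')$.

At the $k$-th returned point, every later piece is at most $q^k$. By Lemma B.4, all answers are correct for the final function $f$. This function is nonnegative and has $f(0)=1$. It vanishes at $s\sum_{k\le K}v_k+s'v_{K+1}$, a point of norm $R$. Finally, $f(\hat x)\ge q^K$.

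Hence $\mathcal E_K\ge q^K$. Let $q\uparrow1-t/s$ and $s\uparrow R/\sqrt K$. ∎

### C.6 Proof of Theorem 4.9

Put
$$\eta=\frac1m,\quad J=m^3,\quad D=\frac R{\sqrt B},\quad\sigma_0=\sqrt\eta\,D,\quad W_0=\kappa(1-\eta)^{-5/2}J^{3/2}\frac tD .$$
Then $1-q=W_0+2Jt/\sigma_0$. Treat the output as one more query, of radius zero. Append dummy queries to obtain $B$ blocks of $J-m$ queries each.

**Construction.** At the start of block $i\in\{1,\dots,B\}$, choose a fresh $e$, put $\xi(x)=\langle e,x\rangle/\sigma_0$, and add the piece $q^{i-1}(1-\xi(x))$. Initialize a level $\ell=0$ and an allowance $W=W_0$.

Label the queries of the block $j=J,J-1,\dots,m+1$. At query $j$, with center $y$, let
$$\tau=W\big(1-(1-1/j)^{3/2}\big).$$

- *Pass.* If $\xi(y)<\ell+\tau+t/\sigma_0$, add no piece. Increase $\ell$ by $\tau+2t/\sigma_0$ and decrease $W$ by $\tau$.
- *Wall.* Otherwise, keep $\ell$ and $W$. Choose a fresh $v\perp y$ and add the piece
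$$M_j\big(\xi(x)-\ell-\langle v,x\rangle/\sigma\big),\qquad\sigma=\frac{t}{(1-\eta)\tau},\qquad M_j=\frac{(2m)^jm^6}{W_0}.$$

Throughout the block, $W\ge W_0(m/J)^{3/2}=W_0/m^3$, and so $\tau\ge W/j\ge W_0/m^6$. Also $0\le\ell\le W_0+2Jt/\sigma_0=1-q$.

**Returned values.** After a pass, the returned point $p$ satisfies $\xi(p)<\ell$ for the updated level. Its value therefore exceeds $q^{i-1}(1-\ell)\ge q^i$.

At a wall, every point $x$ of the queried ball satisfies $\xi(x)-\ell\ge\tau$ and $\langle v,x\rangle/\sigma\le(1-\eta)\tau$. The returned value is then at least
$$\eta M_j(\xi(p)-\ell)\ge\eta M_j\tau>1.\tag{14}$$
So every value returned in block $i$ exceeds $q^i$.

**Consistency.** Let $p$ be returned at query $j$ of block $i$. By freshness, every piece from a later block is at most $q^i$ at $p$.

A later wall of the same block has a label $j'<j$ and a level $\ell'$ at least as large as the level just after query $j$. Its value at $p$ is $M_{j'}(\xi(p)-\ell')$. If $p$ came from a pass, this is negative. If $p$ came from a wall, it is strictly below the left side of (14), because $M_{j'}\le\eta M_j/2$.

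By Lemma B.4, all answers are correct for the final function $f$. In particular, $f(\hat x)>q^B$.

**Distance to a minimizer.** We have $f\ge0$ and $f(0)=1$. Let $x^\circ$ be the sum of the vectors $\sigma_0e$ over all blocks and $\sigma v$ over all walls. Every piece is nonpositive at $x^\circ$, so $f(x^\circ)=0$. It remains to show that $\|x^\circ\|\le R$.

Within a block, follow the quantity $j^3/W^2$ as $j$ decreases. A pass leaves it unchanged. For a wall, put $u=1-1/j\ge1-\eta$. We have
$$j^3-(j-1)^3\ge3j^2u,\qquad\frac\tau W=1-u^{3/2}\ge\frac{3\sqrt u}{2j}.$$
So a wall decreases the quantity by at least
$$\frac{27u^2}{4\tau^2}\ge\frac{(1-\eta)^4\sigma^2}{\kappa^2t^2}.$$
The quantity starts at $J^3/W_0^2$ and stays positive. The walls of one block therefore satisfy
$$\sum\sigma^2\le\frac{\kappa^2t^2J^3}{(1-\eta)^4W_0^2}=(1-\eta)D^2 .$$
All chosen directions are orthonormal and $\sigma_0^2=\eta D^2$. Hence $\|x^\circ\|^2\le BD^2=R^2$. ∎
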